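\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{Minimum Overlap for Noise-Stable\\ Multi-Area Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many measurement types and time steps $N$ areas must share so that a tensor of fixed rank $F\ge2$ can be completed from noisy samples. The identifiability condition of Liu, Zamzam, and Bernstein uses three shared factor rows per area. We consider random positive factors and worst-case relative noise $\eps\to0$, and we require every rank-$F$ fit to be accurate in every entry as $N\to\infty$. If each area has at least a sufficient multiple of $\log N$ phases, measurement types, and time steps of its own available, the minimum overlap per area has two sharp thresholds. It is $3$ when $\eps\gtrsim N^{-1/3}$, it is $5/2$ when $N^{-1/2}\lesssim\eps\ll N^{-1/3}$, and it is $2$ when $\eps\ll N^{-1/2}$. For $e^{-o(N)}\le\eps\le N^{-1/2-\eta}$ with $\eta>0$, the overlap needed beyond $2N$ is asymptotic to $N\log(F!)/((F-1)\log(1/\eps))$, when recovery is required for all factor distributions with bounded conditional densities. The lower bounds hold for every sampling pattern, and explicit patterns attain them. With a bounded number of measurement types, three rows per area are needed at every noise level.
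\end{abstract}

\section{Introduction}
Model-free state estimation arranges the quantities of a distribution network in a \textsc{Phase} $\times$ \textsc{Measurement} $\times$ \textsc{Time} tensor and fills in the missing ones using a canonical polyadic decomposition (CPD) \cite{ZLB}. Liu, Zamzam, and Bernstein \cite{LZB} extended this approach to a network of $N$ areas, each with its own measurement types and sampling times. An area learns its factors only up to a permutation and a scaling of the components. The areas must therefore have some types and times in common, and this overlap measures how much they have to coordinate.

Proposition~1 of \cite{LZB} joins two areas if they share two measurement types and one time step, or two time steps and one measurement type. It guarantees recovery from exact data when the local CPDs are unique, all factor rows are covered, and the resulting graph is connected. This takes at least $3(N-1)$ shared rows, whereas removing the scalings alone takes $2(N-1)$. We ask how many of the remaining $N-1$ rows are needed when the samples are noisy.

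Many identifiability results are available for exact data. For example, \cite{KFSA} used the two-plus-one overlap rule for regular sampling, \cite{SD} treated fiber sampling, \cite{AW,CMNT} gave algebraic and rigidity conditions for general patterns, and \cite{HT} found the sample complexity of uniformly random entries. These conditions do not quantify the tolerable noise. Noisy rank-one completion was studied in \cite{CL}, but rank one has no permutation ambiguity. Recovery of discrete labels on a graph \cite{CSG} starts from noisy measurements of relative labels, which two areas with a single common row do not have.

The closest mechanism appears in the reconstruction of points on a line, where unknown signs of distances are resolved by requiring sums around cycles to vanish. The papers \cite{GIMPS,Zak} consider exact distances on random graphs. The authors of \cite{CGT} allow bounded errors and recover the signs efficiently when the number of bits of precision is quadratic in the number of edges. We use cycle sums in the same way, with permutations in place of signs. To our knowledge, no earlier work gives matching bounds on the overlap as a function of the noise.

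The contributions of this paper, for fixed rank and the model of Section~\ref{sec:problem}, are: (a) lower bounds of $3$, $5/2$, and $2$ shared rows per area in three noise regimes, valid for every sampling pattern; (b) explicit patterns that attain these bounds when the tensor dimensions are large enough; and (c) the exact second-order term, over a class of factor distributions, for noise polynomially below $N^{-1/2}$ and not exponentially small. For such dimensions, the overlap of \cite{LZB} is asymptotically optimal exactly when the noise is at least of order $N^{-1/3}$. We also show that, with the five measurement types used in \cite{LZB}, at most three rows in total can be saved.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem} defines overlap and stability. Section~\ref{sec:main} states the results, Section~\ref{sec:schemes} describes the optimal patterns, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

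\section{Tensor Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\ldots,n\}$, and logarithms are natural unless marked. The notation $\X=[\![\A,\B,\C]\!]\in\mathbb{R}^{I\times J\times K}$ means
\[
\X(i,j,k)=\sum_{f=1}^F a_{if}b_{jf}c_{kf}.
\]
Rows of $\A$, $\B$, and $\C$ correspond to phases, measurement types, and time steps. Throughout, $F\ge2$ is fixed and $J\ge2$. The true factors have entries in $[1,e]$, and $x_v\in[0,1]^F$ denotes the entrywise logarithm of factor row $v$.

The factors in \cite{LZB} have an arbitrary absolutely continuous distribution. A statement about noise needs a quantitative form of that assumption.

\begin{definition}\label{def:class}
For $\rho\ge1$, a distribution of $(\A,\B,\C)$ belongs to $\mathcal{D}_\rho$ if the factor rows can be ordered so that each $x_v$, given all earlier rows, has a density on $[0,1]^F$ bounded by $\rho$.
\end{definition}

The only member of $\mathcal{D}_1$ is the distribution $P_0$ under which the logarithms of all entries are independent and uniform.

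Two rows $v,v'$ are \emph{$\tau$-separated} if the coordinates of $x_v-x_{v'}$ are pairwise at least $\tau$ apart. For $P\in\mathcal{D}_\rho$ and $v$ later than $v'$, a union bound over pairs of coordinates gives
\begin{equation}\label{eq:sep}
P(v,v'\text{ not $\tau$-separated}\mid\text{rows before }v)\le\rho F^2\tau .
\end{equation}

\section{Problem Formulation}\label{sec:problem}
The phases are partitioned into nonempty areas $\mathcal{I}_1,\ldots,\mathcal{I}_N$. A \emph{pattern} is any set $\Omega\subseteq[I]\times[J]\times[K]$, chosen before the factors are drawn. Let $\M_n$ and $\T_n$ be the sets of measurement types and time steps that occur in the samples of area $n$. The \emph{overlap} is
\[
s(\Omega)=\sum_{n=1}^N\big(|\M_n|+|\T_n|\big)-J-K .
\]
Thus a row of $\B$ or $\C$ used by $d$ areas counts $d-1$ times. The condition of \cite{LZB} implies $s(\Omega)\ge3(N-1)$: if the areas are added along a spanning tree, each new one reuses at least three rows.

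Call a real tensor $\X'$ \emph{admissible} if its rank is at most $F$ and $|\X'/\X-1|\le\eps$ at every entry of $\Omega$. Its factors are unrestricted. Define
\[
\err_\eps(\X,\Omega)=\sup_{\X'\text{ admissible}}\ \max_{i,j,k}\left|\frac{\X'(i,j,k)}{\X(i,j,k)}-1\right| .
\]
Identifiability is the statement $\err_0=0$. For $0<\eps\le1$, if the readings have relative error at most $\eps/3$, every rank-$F$ tensor that explains them to the same accuracy is admissible. Conversely, the exact samples of an admissible $\X'$ are possible $\eps$-noisy readings of $\X$, so a method that knows only the rank cannot exclude $\X'$.

We let $N\to\infty$. The dimensions, the pattern, and the noise level $\eps\in(0,1]$ may all depend on $N$.

\begin{definition}\label{def:stable}
A sequence of patterns is \emph{stable} if, for every fixed $\rho\ge1$ and $\delta>0$,
\[
\sup_{P\in\mathcal{D}_\rho}P\big(\err_\eps(\X,\Omega)>\delta\big)\longrightarrow0 .
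\]
It is \emph{stable under $P_0$} if this holds for $\rho=1$ and every $\delta>0$.
\end{definition}

\section{Overlap Requirements}\label{sec:main}
\subsection{Sampling Graph and Labelings}
The \emph{sampling graph} $G$ has two disjoint halves. The first joins a copy of each area $n$ to the rows $\M_n$ of $\B$. The second joins another copy of area $n$ to the rows $\T_n$ of $\C$. The letter $p$ denotes a copy of an area, and $v$ denotes a row.

Both halves must be connected. Otherwise, some area and some row lie in different components of one half. Multiply all rows in the component of that row by $t$, and divide by $t$ the rows of $\A$ of the areas in that component. The samples do not change, while some entry is multiplied by $t$, so $\err_0=\infty$. When both halves are connected, the number of independent cycles of $G$ is
\begin{equation}\label{eq:r}
r=s(\Omega)-2N+2\ge0 .
\end{equation}

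\begin{definition}
A \emph{labeling} assigns a permutation $\pi_n$ of $[F]$ to each area; we set $\pi_p=\pi_n$ for both copies $p$ of $n$. It is \emph{constant} if all $\pi_n$ are equal. It is \emph{$h$-consistent} if there are vectors $y_p,y_v\in\mathbb{R}^F$ on the vertices of $G$ with
\begin{equation}\label{eq:cons}
|y_v(f)-y_p(f)-x_v(\pi_p(f))|\le h
\end{equation}
for every edge $pv$ and every $f\in[F]$.
\end{definition}

A nonconstant consistent labeling is a wrong matching of the local components that fits the data after rescaling. Appendix~\ref{app:lemmas} relates stability to the absence of such labelings.

\subsection{Main Results}
Let $m=F\lceil2\log_2N\rceil$. The constructions use the size condition
\begin{equation}\label{eq:size}
|\mathcal{I}_n|\ge m\ \text{ for all }n,\qquad J,K\ge(m+2)N .
\end{equation}
The lower bounds do not need it.

\begin{theorem}\label{thm:steps}
Let $\eps\to0$, and suppose that one of the following cases holds:
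\[
\omega=\begin{cases}
3&\text{if }\liminf N\eps^3>0,\\
5/2&\text{if }N\eps^3\to0\text{ and }\liminf N\eps^2>0,\\
2&\text{if }N\eps^2\to0 .
\end{cases}
\]
\begin{enumerate}
\item Every sequence of patterns that is stable under $P_0$ has $s(\Omega)\ge(\omega-o(1))N$.
\item Under \eqref{eq:size}, there is a stable sequence with $s(\Omega)\le(\omega+o(1))N$.
\end{enumerate}
\end{theorem}

The next result gives the cost of resolving the permutations in the third regime.

\begin{theorem}\label{thm:second}
Let $\Lambda=\log(1/\eps)$ and $\kappa_F=\log(F!)/(F-1)$. Suppose that $\eps\le N^{-1/2-\eta}$ for a fixed $\eta>0$ and that $\Lambda=o(N)$.
\begin{enumerate}
\item Every stable sequence of patterns has
\[
s(\Omega)\ge2N+(\kappa_F-o(1))N/\Lambda .
\]
If the sequence is only assumed stable under $P_0$, this holds with $\kappa_F/5$ in place of $\kappa_F$.
\item Under \eqref{eq:size}, there is a stable sequence with
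\[
s(\Omega)\le2N+(\kappa_F+o(1))N/\Lambda .
\]
\end{enumerate}
\end{theorem}

Saving a positive fraction of the overlap is possible only when there are many measurement types.

\begin{proposition}\label{prop:few}
If $s(\Omega)<3N-J-1$, then $\err_0=\infty$ for almost all factors. If $|\mathcal{I}_n|\ge m$ for all $n$ and $K\ge mN+1$, there is a sequence with $s(\Omega)=3(N-1)$ that is stable whenever $\eps\to0$.
\end{proposition}

The three lower bounds are proved in Appendices~\ref{app:steps}, \ref{app:second}, and~\ref{app:few}. All upper bounds are proved in Appendix~\ref{app:upper}.

\begin{remark}
The two theorems come from different obstructions. If an area is checked by $t$ ratios of shared rows, two of its components can be exchanged unnoticed with probability of order $\eps^t$. We show that an overlap below $3N$ by a linear amount leaves linearly many areas with $t\le3$ and conditionally independent checks. Below $5N/2$ the same holds with $t\le2$. This gives Theorem~\ref{thm:steps}. Theorem~\ref{thm:second} concerns exchanges in many areas at once. There are about $(F!)^N$ labelings, and each independent cycle separates them into only about $\eps^{-(F-1)}$ classes. For one cycle and $F=2$, this is the exponential scale known from random number partitioning \cite{KKLO}.
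\end{remark}

\begin{remark}
For $J=5$ and the sizes in Proposition~\ref{prop:few}, the minimum overlap lies between $3N-6$ and $3N-3$ at every vanishing noise level.
\end{remark}

\section{Sampling Schemes}\label{sec:schemes}
In each scheme, area $n$ samples the whole block $\mathcal{I}_n\times\M_n\times\T_n$. Area~$1$ is called the \emph{hub}, and it receives all rows not otherwise assigned. A row used by one area only is \emph{private}.

\subsection{Star Sampling}
Every area uses types $1$ and $2$, time step $1$, and $m$ private time steps. The overlap is $3(N-1)$, and all areas are matched through the same pair of rows.

\subsection{Prism Sampling}
This scheme and the next are described by two connected multigraphs $\Gamma_B,\Gamma_C$ on the areas. Each edge of $\Gamma_B$ is a distinct row of $\B$, used by its two ends, and similarly for $\Gamma_C$. Every area also gets $m$ private rows of $\B$ and $m$ of $\C$. The overlap is the total number of edges. For large $N$, each multigraph has at most $2N$ edges, so \eqref{eq:size} supplies enough rows.

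Fix $g\ge3$ and split areas $2,\ldots,N$ into groups of size $2g-1$, with fewer than $2g-1$ left over. On each group together with the hub, put a cycle of length $2g$ in $\Gamma_B$ and a prism in $\Gamma_C$. The prism consists of two $g$-cycles with corresponding vertices joined. It has $3g$ edges and stays connected when any two edges are removed. Join each leftover area to the hub by two parallel edges in each multigraph. Then
\begin{equation}\label{eq:prism}
s(\Omega)\le\frac{5g}{2g-1}N+8g .
\end{equation}

\subsection{Grid Sampling}
This layout follows that of a product code \cite{Elias}. Given positive integers $g$ and $w$, place areas $2,\ldots,N$ in $\lceil(N-1)/(g^2w)\rceil$ grids of size $g\times g$, with at most $w$ areas in each cell. For each nonempty horizontal line of a grid, put in $\Gamma_B$ a cycle through the hub and all areas of the line. Do the same in $\Gamma_C$ for the vertical lines. A line with $t$ areas uses $t+1$ edges, which are parallel if $t=1$. Hence
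\begin{equation}\label{eq:grid}
s(\Omega)\le2N+\frac{2N}{gw}+2g .
\end{equation}

\section{Concluding Remarks and Future Research}\label{sec:conclusion}
For fixed rank and dimensions satisfying \eqref{eq:size}, we determined the overlap that stable multi-area completion requires. The three shared rows per area of \cite{LZB} can be lowered to $5/2$ below noise $N^{-1/3}$ and to $2$ below noise $N^{-1/2}$, and no further.

The results are asymptotic in $N$ and concern positive factors, worst-case noise, and the largest entrywise error. They count shared rows rather than samples, and they do not address the convergence of any algorithm. The sharp constant in Theorem~\ref{thm:second} uses a factor distribution that depends on the pattern. Under $P_0$ alone, we have determined it only within a factor of five. The range between $J=o(N)$ and \eqref{eq:size} also remains open.

\appendices
\section{Auxiliary Lemmas}\label{app:lemmas}
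\begin{lemma}\label{lem:bad}
Let $P\in\mathcal{D}_\rho$, and suppose that $\A$ is distributed as under $P_0$ and is independent of $(\B,\C)$. Let $E$ be the event that some nonconstant labeling is $(\eps/4)$-consistent. Then, for $0<\delta\le1/4$,
\[
P(\err_\eps>\delta)\ge P(E)-O(\sqrt\delta),
\]
with a constant depending only on $F$ and $\rho$.
\end{lemma}
\begin{IEEEproof}
On $E$, choose such a labeling and vectors satisfying \eqref{eq:cons} as measurable functions of $(\B,\C)$. For an area $n$ with copies $p,p'$, let $\lambda_{nf}=e^{-y_p(f)-y_{p'}(f)}$. Define $\X'$ by
\[
b'_{jf}=e^{y_j(f)},\quad c'_{kf}=e^{y_k(f)},\quad a'_{if}=\lambda_{nf}a_{i,\pi_n(f)}
\]
for $i\in\mathcal{I}_n$. At a sample of area $n$, term $f$ of $\X'$ is within a factor $e^{\pm\eps/2}$ of term $\pi_n(f)$ of $\X$. The terms are positive, so $\X'$ is admissible.

Take two areas with different permutations and one phase $i$ in each. For either area $n$ and for $j=1,2$, the difference $\X'(i,j,1)-\X(i,j,1)$ equals
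\[
\sum_f a_{i,\pi_n(f)}\big(\lambda_{nf}b'_{jf}c'_{1f}-b_{j,\pi_n(f)}c_{1,\pi_n(f)}\big).
\]
The brackets depend only on $(\B,\C)$. Suppose that some bracket in these four sums exceeds $\sqrt\delta$ in modulus. The entries of $\A$ are independent with densities at most $1$, and $\X\le Fe^3$. So the conditional probability of $\err_\eps\le\delta$ is at most $2Fe^3\sqrt\delta$.

Otherwise, dividing the relation for $j=2$ by that for $j=1$ gives
\[
\log\frac{b'_{2f}}{b'_{1f}}=\log\frac{b_{2,\pi_n(f)}}{b_{1,\pi_n(f)}}+O(\sqrt\delta)
\]
for both areas and all $f$. The two permutations differ, so rows $1$ and $2$ of $\B$ fail to be $O(\sqrt\delta)$-separated. By \eqref{eq:sep}, this has probability $O(\sqrt\delta)$.
\end{IEEEproof}

To disprove stability, it therefore suffices to bound $P(E)$ away from zero along a subsequence, with $\rho$ fixed.

For the converse, call area $n$ \emph{$\tau$-regular} if $\M_n$ contains two $\tau$-separated rows, and the rows $\mathcal{I}_n$ of $\A$ and the rows $\T_n$ of $\C$ each contain an $F\times F$ submatrix with determinant at least $\tau^F$ in modulus. The next proof starts with a perturbed form of the classical eigenvector method for the CPD \cite{LRA}.

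\begin{lemma}\label{lem:good}
There is a constant $L=L(F,\tau)$ with the following property. Suppose that every area is $\tau$-regular and samples its whole block, and that both halves of $G$ are connected with diameter at most $\Delta$. If $L\Delta\eps\le1$ and every $L\eps$-consistent labeling is constant, then $\err_\eps\le L\Delta\eps$.
\end{lemma}
\begin{IEEEproof}
Implied constants depend only on $F$ and $\tau$. Let $\X'=[\![\A',\B',\C']\!]$ be admissible. Fix an area $n$, its submatrices $\A_0,\C_0$, and its separated rows $j_1,j_2$. Let $\D_t$ be the diagonal matrix formed from row $j_t$ of $\B$, and let $\mathbf{S}_t=\A_0\D_t\C_0^T$. Primes denote the same objects for $\X'$.

We have $\mathbf{S}'_t=\mathbf{S}_t+O(\eps)$ and $\mathbf{S}_1^{-1}=O(1)$. Hence $\A_0',\D_1',\C_0'$ are invertible, and
\[
\A_0^{-1}\mathbf{S}_2'(\mathbf{S}_1')^{-1}\A_0=\D_2\D_1^{-1}+O(\eps).
\]
The columns of $\A_0^{-1}\A_0'$ form an eigenbasis of the left side. The diagonal entries of $\D_2\D_1^{-1}$ are at least $\tau/e$ apart. By Gershgorin's theorem, there is one simple eigenvalue within $O(\eps)$ of each. The eigenvalue equation then shows that its eigenvector, suitably scaled, is within $O(\eps)$ of the corresponding coordinate vector. After permuting and rescaling the components of $\X'$, we thus have $\A_0'=\A_0+O(\eps)$ and $\D_1'=\D_1$.

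The remaining rows solve linear systems whose matrices have bounded inverses. For $k\in\T_n$, the samples at the phases of $\A_0$, type $j_1$, and time $k$ have system matrix $\A_0'\D_1$. They give $c'_{kf}=c_{kf}+O(\eps)$. For $j\in\M_n$, the same phases at type $j$ and one fixed $k\in\T_n$ have matrix $\A_0'\operatorname{diag}(c'_{k1},\ldots,c'_{kF})$. They give $b'_{jf}=b_{jf}+O(\eps)$. For $i\in\mathcal{I}_n$, type $j_1$ at the times of $\C_0$ has matrix $\C_0'\D_1$ and gives $a'_{if}=a_{if}+O(\eps)$.

Undoing the normalization, we obtain a permutation $\pi_n$ and nonzero numbers $\beta_{nf},\gamma_{nf}$ such that, on the rows of area $n$,
\begin{align*}
b'_{jf}&=\beta_{nf}\,b_{j,\pi_n(f)}e^{O(\eps)},\qquad
c'_{kf}=\gamma_{nf}\,c_{k,\pi_n(f)}e^{O(\eps)},\\
a'_{if}&=(\beta_{nf}\gamma_{nf})^{-1}a_{i,\pi_n(f)}e^{O(\eps)}.
\end{align*}
Taking logarithms of moduli shows that $(\pi_n)$ is $O(\eps)$-consistent, hence constant. So $\beta_{nf}/\beta_{n'f}=e^{O(\eps)}$ whenever $n$ and $n'$ share a type, and likewise for $\gamma$ and a time step. Following paths in $G$ extends the first two relations to all $j$ and $k$, with $O(\Delta\eps)$ in the exponent. Every term of every entry of $\X'$ is then within a factor $e^{O(\Delta\eps)}$ of the corresponding positive term of $\X$.
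\end{IEEEproof}

\begin{lemma}\label{lem:small}
Let $x$ list all coordinates of all $x_v$, and let $\mathbf{H}$ be a fixed matrix with entries in $\{0,\pm1\}$ and rank at least $R\ge1$. For $P\in\mathcal{D}_\rho$,
\[
P(\|\mathbf{H}x\|_\infty\le t)\le(2\rho R!\,t)^R .
\]
\end{lemma}
\begin{IEEEproof}
Keep $R$ independent rows of $\mathbf{H}$, and list the variables in the order of Definition~\ref{def:class}. Scan the columns from last to first, selecting each one that is independent of those already selected. The selected columns form an invertible matrix $\mathbf{H}_0$. By Cramer's rule, the event implies $\|\mathbf{H}_0^{-1}\mathbf{H}x\|_\infty\le R!\,t$.

Each coordinate of $\mathbf{H}_0^{-1}\mathbf{H}x$ is a selected variable plus a combination of earlier variables. So each selected variable must lie in an interval of length $2R!\,t$ determined by earlier ones. A factor row with $R'\ge1$ selected variables meets its constraints with conditional probability at most $\rho(2R!\,t)^{R'}$. Multiplying these bounds proves the claim.
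\end{IEEEproof}

\section{Proof of the Lower Bound in Theorem 1}\label{app:steps}
Both halves of $G$ are connected for large $N$, so \eqref{eq:r} settles the case $\omega=2$.

The \emph{core} of $G$ is what remains after repeatedly deleting vertices of degree at most one. In this appendix and the next, degrees and neighbors are taken in the core. The \emph{core rows} of an area are the neighbors of those of its copies that lie in the core. Deletion destroys no cycle, so
\begin{equation}\label{eq:excess}
\sum_{u\text{ in the core}}(\deg u-2)\le2r .
\end{equation}
Any solution of \eqref{eq:cons} on the core extends to $G$. Indeed, restore the deleted vertices in reverse order; each has at most one edge to satisfy.

For $\omega\in\{5/2,3\}$, put $q=2\omega-4\in\{1,2\}$, so that $\liminf N\eps^{q+1}>0$. If the bound fails, there is a fixed $\theta\in(0,1/2)$ with $2r\le(q-2\theta)N$ for infinitely many $N$. We consider those $N$.

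\emph{Step 1: Many areas have few core rows.}
Give each area the nonnegative charge
\[
\sum_p\Big(\deg p-2+\sum_{v\text{ adjacent to }p}\Big(1-\frac{2}{\deg v}\Big)\Big),
\]
where $p$ runs over its copies in the core. The charges add up to the left side of \eqref{eq:excess}. Since $(1-\theta/2)(q-\theta)>q-2\theta$, at least $\theta N/2$ areas have charge at most $q-\theta$.

For such an area, the integer $\sum_p(\deg p-2)$ is at most $q-1$. Therefore
\begin{equation}\label{eq:ratios}
\sum_p(\deg p-1)\le q+1,
\end{equation}
and the area has at most five core rows. Call a row \emph{heavy} if its degree exceeds $8/\theta$, and \emph{light} otherwise. Two heavy rows would give a charge above $2-\theta/2$, so at most one of these core rows is heavy. Each such area shares a light core row with at most $5(8/\theta-1)$ others. A greedy choice gives a set $U$ of at least $\theta^2N/80$ such areas whose sets of light core rows are disjoint.

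\emph{Step 2: An exchange in one area.}
For each core copy $p$ of an area in $U$, choose a neighbor $v(p)$ as its \emph{anchor}, taking the heavy neighbor if there is one. By \eqref{eq:ratios}, an area in $U$ has at most $q+1$ other core rows. These rows are light, so they are not core rows of any other area in $U$.

Let $\xi_v=x_v(1)-x_v(2)$ and $h=\eps/4$. For $n\in U$, let $E_n$ be the event that $|\xi_v-\xi_{v(p)}|\le h$ for each core copy $p$ of $n$ and each neighbor $v$ of $p$. On $E_n$, let $\pi_n$ exchange $1$ and $2$, and let all other permutations be the identity. This labeling is $h$-consistent. To see this, set $y_v=x_v$ on the core, set $y_p=(\xi_{v(p)},-\xi_{v(p)},0,\ldots,0)$ for the core copies of $n$, and set $y_p=0$ for all other core copies.

\emph{Step 3: Some exchange succeeds.}
Under $P_0$, the $\xi_v$ are independent with density $1-|\xi|$ on $[-1,1]$. An area has at most two anchors, so with probability at least $1/2$ all its anchors satisfy $|\xi_v|\le1/2$. By Markov's inequality, with probability at least $1/3$ this is true for at least $|U|/4$ areas of $U$. Given the values at all anchors, the events $E_n$ of those areas are independent, and each has probability at least $(h/2)^{q+1}$. Hence
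\[
P_0(E)\ge\frac13\Big(1-\exp\Big(-\frac{\theta^2N}{320}\Big(\frac{\eps}{8}\Big)^{q+1}\Big)\Big).
\]
This is bounded away from zero. By Lemma~\ref{lem:bad}, the patterns are not stable under $P_0$. \hfill$\blacksquare$

\section{Proof of the Lower Bound in Theorem 2}\label{app:second}
Let $\alpha=1$ for the first assertion and $\alpha=1/5$ for the second. Again both halves of $G$ are connected. Since $N/\Lambda\to\infty$, failure of the bound gives a fixed $\theta\in(0,1)$ with
\begin{equation}\label{eq:rsmall}
r\le(1-\theta)\alpha\kappa_FN/\Lambda
\end{equation}
for infinitely many $N$. In particular, $r=o(N)$.

\emph{Step 1: A distribution with many symmetries.}
Call an area \emph{plain} if all its core copies and all its core rows have degree two. We have $d\le3(d-2)$ for $d\ge3$. So by \eqref{eq:excess}, the degrees exceeding two add up to at most $6r$, and at least $N-6r$ areas are plain. A core copy $p$ of a plain area is called a \emph{link}. We name its two neighbors $v_p^-,v_p^+$ and put $d_p=x_{v_p^+}-x_{v_p^-}\in[-1,1]^F$.

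We construct a set $U\ne[N]$ of plain areas with
\begin{equation}\label{eq:U}
|U|\ge\big((1-\theta/2)\alpha-o(1)\big)N,
\end{equation}
and a distribution as in Lemma~\ref{lem:bad} under which the numbers $d_p(f)$, for the links $p$ of $U$ and $f\in[F]$, are independent and identically distributed.

For $\alpha=1/5$, use $P_0$. A plain area shares a core row with at most four others. Hence at least $(N-6r)/5$ plain areas have pairwise disjoint sets of core rows, and we take these as $U$.

For $\alpha=1$, let $\ell=\lceil4/\theta\rceil$. Regard the links as edges between rows. They form disjoint paths and cycles. Such a cycle is the entire core of its half, so there are at most two. Remove one link from each cycle and then every $\ell$-th link along each path. Let $U$ consist of the plain areas that lost no link, so that $|U|\ge N-6r-2N/\ell-2$. The links of $U$ form disjoint paths with at most $\ell$ rows each, and we orient the links along these paths. Draw the first $x_v$ of each path and all increments $d_p$ on it independently and uniformly from $[0,1/\ell]^F$. Draw all other rows independently as under $P_0$. This distribution belongs to $\mathcal{D}_\rho$ with the fixed value $\rho=\ell^F$.

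In either case, discard one area if necessary to ensure $U\ne[N]$. From now on, $p$ runs over the links of $U$.

\emph{Step 2: Counting cycle sums.}
Orient the core edges from copies to rows, and let $\mathbf{Z}$ be the signed matrix of the $r$ fundamental cycles of a spanning forest. A function $\phi$ on the core edges has the form $\phi(pv)=y_v-y_p$ if and only if $\mathbf{Z}\phi=0$. All minors of $\mathbf{Z}$ lie in $\{0,\pm1\}$ \cite[Sec.~19.3]{Sch}. Let $z_p$ be the column of the edge $pv_p^+$. Since $p$ has degree two, the column of $pv_p^-$ is $-z_p$. With $Q=\lceil4/\eps\rceil$, define
\[
\sigma_f(d)=\sum_pz_p\lfloor Qd_p(f)\rfloor\in\mathbb{Z}^r,\qquad\sigma=(\sigma_1,\ldots,\sigma_F).
\]

We use Stanley's formula \cite[Thm.~2.2]{Sta}. For integer vectors $z_p$ and a positive integer $t$, the set $\sum_p[0,t]z_p$ contains exactly $\sum_S\gamma(S)t^{|S|}$ integer points. Here $S$ runs over the linearly independent subfamilies, $\gamma(S)$ is the greatest common divisor of the $|S|\times|S|$ minors of $S$, and $\gamma(\emptyset)=1$.

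In our case all $\gamma(S)$ equal $1$, and $\sigma_f$ lies in a fixed integer translate of $\sum_p[0,2Q]z_p$. So $\sigma_f$ takes at most
\[
V=\sum_{t=0}^r\binom{2N}{t}(2Q)^t\le\Big(\frac{4eQN}{r}\Big)^r
\]
values, where $V=1$ if $r=0$. The last expression increases with $r$ for $r\le4QN$. Hence \eqref{eq:rsmall} gives
\begin{equation}\label{eq:V}
\log V\le(1-\theta)\alpha\kappa_F\frac N\Lambda\big(\Lambda+O(\log\Lambda)\big).
\end{equation}

\emph{Step 3: A collision with the true labeling.}
Consider the group of the $(F!)^{|U|}$ labelings that are the identity outside $U$. It acts on $d$ by $d_p^\pi(f)=d_p(\pi_p(f))$, and this action preserves the distribution of $d$. It also preserves $\sum_f\sigma_f$. Thus, for fixed $d$, the vector $\sigma(d^\pi)$ takes at most $V^{F-1}$ values.

Call $d$ \emph{isolated} if $\sigma(d^\pi)\ne\sigma(d)$ for every $\pi\ne\mathrm{id}$ in the group. If $d^\pi$ is isolated, no other group element gives the value $\sigma(d^\pi)$. So $d^\pi$ is isolated for at most $V^{F-1}$ elements $\pi$. Taking expectations and using \eqref{eq:U} and \eqref{eq:V},
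\[
P(d\text{ isolated})\le\frac{V^{F-1}}{(F!)^{|U|}}\le(F!)^{-(\alpha\theta/2-o(1))N}\longrightarrow0 .
\]

\emph{Step 4: The collision fits the data.}
Suppose that $\sigma(d^\pi)=\sigma(d)$ with $\pi\ne\mathrm{id}$. Then $\pi$ is nonconstant, because $U\ne[N]$. Writing $\{\cdot\}$ for the fractional part, set
\[
t_p(f)=\big(\{Qd_p^\pi(f)\}-\{Qd_p(f)\}\big)/Q,
\]
so that $|t_p(f)|\le\eps/4$. Let $\phi_f$ assign $x_v(\pi_n(f))$ to each core edge between a copy of area $n$ and a row $v$, with $t_p(f)$ subtracted on the edges $pv_p^+$. The function that assigns $x_v(f)$ to each such edge lies in the kernel of $\mathbf{Z}$. Subtracting it gives
\begin{align*}
\mathbf{Z}\phi_f&=\sum_pz_p\big(d_p^\pi(f)-d_p(f)-t_p(f)\big)\\
&=\big(\sigma_f(d^\pi)-\sigma_f(d)\big)/Q=0 .
\end{align*}
Hence \eqref{eq:cons} is solvable with $h=\eps/4$ on the core, and so on $G$. Thus $P(E)\to1$ along the subsequence, and Lemma~\ref{lem:bad} contradicts the assumed stability. \hfill$\blacksquare$

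\section{Proof of the Upper Bounds}\label{app:upper}
Fix $\rho$ and $P\in\mathcal{D}_\rho$. All estimates are uniform in $P$. Implied constants may depend on $F$, $\rho$, and the fixed parameters of the scheme.

\subsection{Regularity}
Each factor row has conditional density at most $\rho$ on $[1,e]^F$. So for all small enough $\tau$, depending on $F$ and $\rho$, a row lies within distance $\tau$ of a given proper subspace with conditional probability at most $1/2$. We also require $\rho F^2\tau\le1/2$.

Given $m$ rows of one factor, split them into $F$ consecutive batches of equal size, in the order of Definition~\ref{def:class}. From each batch, select a row at distance at least $\tau$ from the span of those selected before. A batch contains no such row with probability at most $N^{-2}$. The selected rows have determinant at least $\tau^F$ in modulus. Similarly, by \eqref{eq:sep}, the first of $m$ rows is $\tau$-separated from a later one except with probability $N^{-2}$. In the prism and grid schemes, all areas are therefore $\tau$-regular with probability at least $1-(2F+1)/N$.

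Let $h=L\eps$, with $L$ from Lemma~\ref{lem:good}. It remains to exclude nonconstant $h$-consistent labelings and to check that $\Delta\eps\to0$.

\subsection{Star Sampling}
With probability at least $1-\rho F^2\tau-2F/N$, rows $1$ and $2$ of $\B$ are $\tau$-separated and all areas are $\tau$-regular. For these two rows, \eqref{eq:cons} gives
\[
|(y_2-y_1)(f)-(x_2-x_1)(\pi_n(f))|\le2h
\]
for every $n$. Once $4h<\tau$, this forces all $\pi_n$ to agree. We have $\Delta\le4$. Letting $N\to\infty$ and then $\tau\to0$ proves stability. This gives the second part of Proposition~\ref{prop:few} and the case $\omega=3$ of Theorem~\ref{thm:steps}.

\subsection{Prism Sampling}
We first make two observations that also apply to the grid. Replacing every $\pi_n$ by $\pi_n\pi_1^{-1}$ preserves consistency, so we may assume that $\pi_1=\mathrm{id}$. Next, let $n_0,v_1,n_1,\ldots,v_t,n_t=n_0$ be a cycle of $\Gamma_B$ or $\Gamma_C$. Summing \eqref{eq:cons} around it with alternating signs eliminates $y$ and gives, for every $f$,
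\begin{equation}\label{eq:cycle}
\Big|\sum_{u=1}^t\big(x_{v_u}(\pi_{n_u}(f))-x_{v_u}(\pi_{n_{u-1}}(f))\big)\Big|\le2th .
\end{equation}
For a fixed labeling, the sum is a linear form in $x$ with coefficients in $\{0,\pm1\}$.

Fix a group and a labeling of it with $\pi_n(f)\ne f$ for some $n$ and $f$. For this $f$, call an edge \emph{active} if the permutations at its ends send $f$ to different values. The active edges are exactly those whose variables appear in \eqref{eq:cycle}.

The cycle in $\Gamma_B$ contains an active edge, so its form is nonzero. The active edges of the prism contain a cut, so there are two of them, $v$ and $v'$. The prism stays connected without $v$ and $v'$. It therefore has a cycle through $v$ that avoids $v'$, and a cycle through $v'$ that avoids $v$. The forms of these three cycles are linearly independent. By Lemma~\ref{lem:small}, they all satisfy \eqref{eq:cycle} with probability $O(\eps^3)$.

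A leftover area with $\pi_n\ne\mathrm{id}$ gives a nonzero form on a cycle of length two, and hence probability $O(\eps)$. Each group has boundedly many labelings, and there are boundedly many leftover areas. So a nonconstant $h$-consistent labeling exists with probability $O(N\eps^3+\eps)$. Since $\Delta=O(1)$, the scheme is stable for each fixed $g$ when $N\eps^3\to0$.

\subsection{Grid Sampling}
Fix a grid and a labeling of its areas that is not identically the identity. For each line, partition $[F]$ into the orbits of the group generated by the permutations on that line. Define the \emph{rank} of the line to be $F$ minus the number of orbits.

This number is the rank of the $F$ forms \eqref{eq:cycle} on the cycle of the line. Indeed, in their combination with weights $\mu(f)$, the coefficient of $x_{v_u}(f')$ is
\[
\mu(\pi_{n_u}^{-1}(f'))-\mu(\pi_{n_{u-1}}^{-1}(f')).
\]
The cycle contains the hub. So all these coefficients vanish exactly when $\mu$ is constant on each orbit.

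Let $R_1,\ldots,R_g$ and $R_1',\ldots,R_g'$ be the ranks of the horizontal and vertical lines, and let $R$ be the sum of all of them. Each area lies on two lines, so $2\le R\le2gF$. Different lines use different rows. By Lemma~\ref{lem:small}, the labeling satisfies \eqref{eq:cycle} on all lines with probability
\begin{equation}\label{eq:one}
O\big((w\eps)^R\big).
\end{equation}

For $w=1$, each grid has boundedly many labelings, so the total probability is $O(N\eps^2)$. Also $\Delta=O(1)$. The scheme is thus stable for each fixed $g$ when $N\eps^2\to0$.

For Theorem~\ref{thm:second}, fix $\theta\in(0,1)$ with $(2-\theta)(1/2+\eta)>1$, and take
\[
g=\lceil2/\theta\rceil,\qquad w=\Big\lfloor\frac{2(1-\theta)\Lambda}{\kappa_Fg}\Big\rfloor .
\]
We count the labelings that have prescribed orbit partitions on all lines. The number of ways to prescribe them is bounded. For $t\ge2$, the ratio $\log(t!)/(t-1)$ is the mean of $\log2,\ldots,\log t$, so it increases with $t$. Hence at most $e^{\kappa_FR_a}$ permutations preserve every orbit of a line of rank $R_a$. A permutation in cell $(a,b)$ must preserve the orbits of both its lines. So there are at most $e^{\kappa_FwS}$ labelings, where
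\[
S=\sum_{a,b=1}^g\min(R_a,R_b')\le\min\Big(\frac{gR}{2},\frac{R^2}{4}\Big).
\]
The two bounds hold because the minimum of two nonnegative integers is at most their mean and at most their product.

By \eqref{eq:one}, these labelings contribute probability $O(\Lambda^{2gF}\eps^{\nu})$, where
\[
\nu=R-\frac{2(1-\theta)S}{g}\ge\max\Big(\theta R,\ R-\frac{R^2}{2g}\Big).
\]
If $R\ge g$, the first expression is at least $2$. If $2\le R\le g$, the second is at least $2-2/g\ge2-\theta$. Summing over the grids gives $O(N\Lambda^{2gF}\eps^{2-\theta})$. This tends to zero because $N\le\eps^{-1/(1/2+\eta)}$. Also $\Delta\eps=O(\Lambda\eps)\to0$. The scheme is therefore stable. Since $\Lambda\to\infty$ and $\Lambda=o(N)$, \eqref{eq:grid} gives
\begin{equation}\label{eq:final}
s(\Omega)\le2N+\Big(\frac{\kappa_F}{1-\theta}+o(1)\Big)\frac N\Lambda .
\end{equation}

\subsection{Choice of Parameters}
It remains to let the fixed parameter vary slowly. For each large integer $t$, use $g=t$ in \eqref{eq:prism}, or $g=t$ and $w=1$ in \eqref{eq:grid}, or $\theta=1/t$ in \eqref{eq:final}. Choose increasing integers $N_t$ such that two conditions hold for $N\ge N_t$. First, $P(\err_\eps>1/t)\le1/t$ for all $P\in\mathcal{D}_t$. Second, the lower-order terms in the overlap are at most $N/t$, or at most $N/(t\Lambda)$ in \eqref{eq:final}. Using parameter $t$ for $N_t\le N<N_{t+1}$ gives stable sequences with the overlaps claimed in Theorems~\ref{thm:steps} and~\ref{thm:second}. \hfill$\blacksquare$

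\section{Proof of the Lower Bound in Proposition 1}\label{app:few}
We may assume that both halves of $G$ are connected. Suppose first that some area has $\M_n=\{j\}$ and $\T_n=\{k\}$. Almost surely, another row $j'$ of $\B$ is not proportional to row $j$. We can then move a row $i\in\mathcal{I}_n$ of $\A$ so that $\X(i,j,k)$ stays fixed and $\X(i,j',k)$ is unbounded. Thus $\err_0=\infty$.

Otherwise, let $N'$ be the number of areas with $|\M_n|=1$. Each of them has $|\T_n|\ge2$. Let $\mathbf{c}_1,\mathbf{c}_2$ be the first two columns of $\C$. Consider the vectors $\mathbf{u}\in\mathbb{R}^K$ that agree on each $\T_n$ with some combination $\alpha_n\mathbf{c}_1+\beta_n\mathbf{c}_2$, where $\beta_n=0$ if $|\M_n|\ge2$. Almost surely, they are defined by $\sum_n|\T_n|-N-N'$ linear equations. Since $\sum_n|\M_n|\ge2N-N'$ and $s(\Omega)\le3N-J-2$, there are at most $K-2$ equations. So the solutions form a space of dimension at least two, which contains $\mathbf{c}_1$.

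Because $J\ge2$ and the first half of $G$ is connected, some area $n_0$ has $|\M_{n_0}|\ge2$. Subtracting a multiple of $\mathbf{c}_1$, we find a solution $\mathbf{u}\ne0$ with $\alpha_{n_0}=0$. Replace $\mathbf{c}_1$ by $\mathbf{c}_1+t\mathbf{u}$, where all $1+t\alpha_n\ne0$. For $i\in\mathcal{I}_n$, set $a'_{i1}=a_{i1}/(1+t\alpha_n)$. If $\M_n=\{j\}$, also set $a'_{i2}=a_{i2}-t\beta_na'_{i1}b_{j1}/b_{j2}$. All samples are unchanged. In area $n_0$, entry $(i,j,k)$ changes by $t\,a_{i1}b_{j1}u_k$, which is unbounded in $t$ for some $k$. Hence $\err_0=\infty$. \hfill$\blacksquare$

\end{document}
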